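# How far can a Weibull tail be extrapolated? The case of Gaussian polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the quantile of order $p\le 1/n$ of $|Y|$ from $n$ copies of $Y$, where $Y$ is an unknown polynomial of degree at most $d$ in an unknown number of Gaussian variables. All results are uniform over this class. For $d=2$, estimation with vanishing relative error is possible if and only if $\log\log(1/p)=o(\sqrt{\log n})$. For each $d\ge3$, it is already impossible when $p$ is a large enough power of $1/n$. For every $d\geq 2$ we find the minimax error, with its exact constant, when $\log(1/p)$ grows faster than every power of $\log n$. For convex quadratic polynomials, tail probabilities can be estimated with vanishing relative error down to $\exp(-(\log n)^{2-o(1)})$, and the exponent 2 is optimal.

## 1 Introduction

Consider independent copies $Y_1,\dots,Y_n$ of a random variable $Y$, and write $X_{1,n}\le\dots\le X_{n,n}$ for their ordered absolute values. The target is the extreme quantile $x_p$ given by
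$$P(|Y|>x_p)=p,\qquad p=p_n\le 1/n .$$
Throughout,
$$L=\log n,\qquad t=\log(1/p),\qquad s=\log t,\qquad \tau=t/L .$$
The variable $|Y|$ has a Weibull tail with coefficient $\theta$ if $x_p=t^\theta\ell(t)$ with $\ell$ slowly varying. For such tails, Gardes and Girard [7] compare estimators of the form
$$\hat x_p^{\,W}=X_{n-k+1,n}\Big(\frac{t}{\log(n/k)}\Big)^{\hat\theta_n},\qquad \hat\theta_n=\frac{w_n}{k}\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k+1,n}},\tag{1}$$
where $w_n\sim\log(n/k)$. They prove asymptotic normality for bounded $\tau$, under a second-order condition on $\ell$. Bias reduction is treated in [6], optimal rates for $\theta$ in [13], wider tail models in [5] and extrapolation errors in [2].

These works assume that the unobserved part of the tail continues the observed part. We ask whether this follows from the mechanism producing the data, and if so how far. We consider a basic mechanism that produces Weibull tails:

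**(A)** $Y$ is a nonconstant polynomial of degree at most $d$ in independent standard Gaussian variables $Z_1,\dots,Z_N$.

The polynomial and $N$ are unknown, and the $Z_j$ are not observed. Let $\mathcal P_d$ be the set of these laws. The coefficient $\theta$ is half the degree of the polynomial, see [8, 9]. The class $\mathcal P_2$ contains second-order responses to Gaussian loads, delta-gamma losses, and three of the five test distributions of [7]. Define the minimax error
$$R_d(n,p)=\inf\Big\{r:\ \text{some estimator }\hat x\text{ satisfies } \inf_{\mathcal P_d}P\big(|\log(\hat x/x_p)|\le r\big)\ge \tfrac34\Big\}.$$

We show that degree two permits extrapolation down to $p=\exp(-\exp(o(\sqrt{\log n})))$, whereas degree three does not even permit it for all bounded $\tau$. Moment approximations of quadratic forms are classical [12], and their accuracy in the far tail has been studied numerically when the coefficients are known [4]. We are not aware of earlier minimax results for extrapolation from a sample under (A).

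Several tools are borrowed. Chebyshev polynomials locate the edge of a spectrum as in the analysis of the Lanczos method [10]. Fitting noisy moments, and matching moments to obtain lower bounds, are surveyed in [16]. We also use Latała's moment estimates [1, 11] and Steutel's factorization of exponential mixtures [15].

Section 2 states the results and Section 3 compares the estimators. The proofs are in Section 4 and in the Appendix.

## 2 Minimax extrapolation errors

Below, $c$ and $C$ are positive constants depending at most on $d$, and $n$ is large enough.

### 2.1 Quantiles in degree two

After a rotation of the $Z_j$, a law in $\mathcal P_2$ is that of
$$Y=\mu+\sum_j\Big\{\frac{\lambda_j}2(Z_j^2-1)+\beta_jZ_j\Big\}.$$
With $I_j$ the segment joining $0$ and $\lambda_j$, we attach to it the measure
$$\nu(du)=\frac12\sum_j\big\{|u|\,1_{I_j}(u)\,du+\beta_j^2\,\delta_{\lambda_j}(du)\big\}.$$
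Let $\kappa_k$ be the cumulants of $Y$ and $\sigma^2=\kappa_2$. Direct integration gives
$$\Lambda(z):=\log \mathbb E e^{z(Y-\mu)}=z^2\int\frac{\nu(du)}{1-uz},\qquad \int u^{k-2}\,d\nu=\frac{\kappa_k}{k!}\quad(k\ge2).\tag{2}$$
The support of $\nu$ is an interval $[-\lambda_-,\lambda_+]$ containing $0$, and
$$\nu(du)\ge \tfrac12|u|\,du\quad\text{on }[-\lambda_-,\lambda_+].\tag{3}$$
This inequality is what makes extrapolation possible. The ends of the support govern the tail, and they cannot carry arbitrarily little mass.

Let $r_\pm>0$, and let $\nu'$ be a finite positive measure with compact support in $(-r_-,r_+)$. Put
$$V(\mu,\nu',r_+,r_-)=\max_{\pm}\Big\{\pm\mu+r_\pm t+\int\frac{\nu'(du)}{r_\pm\mp u}\Big\},\qquad Q(\mu,\nu')=\inf_{r_+,r_-}V .$$
Let $\hat\kappa_k$ be the cumulants of the empirical distribution, with $\bar Y=\hat\kappa_1$ and $\hat\sigma^2=\hat\kappa_2$, and let $\varepsilon=L/\sqrt n$. Denote by $\mathcal N_n$ the set of compactly supported positive measures $\nu'$ such that
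$$\Big|\int u^{k-2}d\nu'-\frac{\hat\kappa_k}{k!}\Big|<\varepsilon(21\hat\sigma)^k,\qquad 2\le k\le L .$$
Finally, set
$$m_0=2+2\Big\lfloor\frac L{2s}\Big\rfloor,\qquad \gamma=\min\Big\{\frac s{m_0},\ \frac s2-\frac{L}{2(m_0+2)}\Big\}.$$
Since $L/s<m_0\le2+L/s$, we have $s^2/(L+2s)\le\gamma\le s^2/L$. Our estimator is
$$\hat x_p=(\cosh\gamma)^{1/2}\inf_{\nu'\in\mathcal N_n}Q(\bar Y,\nu'),\tag{4}$$
with $\hat x_p=1$ if $\mathcal N_n$ is empty. For fixed $r_\pm$, the minimization is a linear program in $\nu'$.

**Theorem 1.** *Let $p=p_n\le1/n$.*

*i) Uniformly over $\mathcal P_2$, with probability at least $1-1/L$,*
$$|\log(\hat x_p/x_p)|=O(s^4/L^2+t^{-1/6}).$$

*ii) If $s/\log L\to\infty$, then*
$$R_2(n,p)\sim\tfrac12\log\cosh\gamma ,$$
*and $\hat x_p$ attains this error asymptotically.*

*iii) $R_2(n,p)\to0$ if and only if $\log\log(1/p)=o(\sqrt{\log n})$.*

In particular, when $\log L\ll s\ll\sqrt L$,
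$$R_2(n,p)\sim\frac{(\log\log(1/p))^4}{4(\log n)^2}.$$

### 2.2 Probabilities in degree two

Relative accuracy is much harder to obtain for a small probability than for a large quantile. Let $\mathcal C\subset\mathcal P_2$ consist of the laws with all $\lambda_j\ge0$, which are those of convex polynomials. Enumerate its members with rational parameters. Let $\hat G$ be the first one whose measure $\nu$ lies in $\mathcal N_n$ and whose mean is within $21\varepsilon\hat\sigma$ of $\bar Y$. If there is none, take any fixed law. A bar denotes a survival function.

**Theorem 2.** *i) For every $F\in\mathcal C$, the following holds with probability at least $1-1/L$. For all $x$ such that $t=-\log\bar F(x)$ lies in $[L,\ cL^2/(\log L)^4]$,*
$$\Big|\frac{\bar{\hat G}(x)}{\bar F(x)}-1\Big|\le\exp\Big(-\frac{cL}{\sqrt t\,\log L}\Big).$$

*ii) There are $F_0,F_1\in\mathcal C$, at total variation distance at most $n^{-2}$, such that $\bar F_1(x)/\bar F_0(x)\ge c\exp(ct/L^2)$ whenever $t=-\log\bar F_0(x)\ge CL^2$.*

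The bound in i) tends to zero over the whole range. By ii), no estimator has vanishing relative error uniformly down to $e^{-t}$ when $t/L^2\to\infty$. We do not close the gap of $(\log L)^4$ between the two statements.

### 2.3 Higher degrees

For $d\ge3$, the following estimator makes no attempt to estimate $\theta$. It uses the midpoint of the possible range $[1/2,d/2]$:
$$\tilde x_p=|\bar Y|+\tau^{(d+1)/4}\max_i|Y_i-\bar Y| .\tag{5}$$

**Theorem 3.** *Let $d\ge3$. For all $p\le1/n$,*
$$\max\Big\{\frac{d-2}4\log\tau-C,\ \frac{d-1}4\log\tau-C\log L\Big\}\le R_d(n,p)\le\frac{d-1}4\log\tau+C .$$
*The upper bound is achieved by $\tilde x_p$. The lower bounds already hold for polynomials in $O(\log n)$ variables.*

Thus $R_d(n,p)\ge1$ when $p\le n^{-C'}$, for a constant $C'$ depending on $d$. Moreover $R_d(n,p)\sim(d-1)s/4$ when $s/\log L\to\infty$. The exact constant rests on the next statement.

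**Proposition 1.** *Let $d\ge3$ and $m\ge4$. There are $\delta\ge cm^{-(d+7)/2}$ and a cubic polynomial $P$ in $Z_1,\dots,Z_{3m+3}$ such that $\delta Z_0^d+P$ has the same first $m$ moments as $\mathcal N(0,1)$. Here $Z_0$ is a further independent standard Gaussian variable.*

Within a single Wiener chaos, four moments characterize convergence to the Gaussian law [14]. This can fail for a sum of two chaoses [3]. Proposition 1 shows that no finite number of moments suffices for cubic polynomials.

## 3 Comparison of the estimators

The estimators (1) are not uniformly consistent even on the absolute Gaussian family $|\mathcal N(\mu,1)|$.

**Proposition 2.** *Let $Y\sim\mathcal N(\sqrt{2L},1)$, $k\to\infty$, $\log k=o(L)$ and $\tau\to\tau_0\in(1,\infty)$. Then $\hat x_p^{\,W}/x_p\to2\tau_0^{1/4}/(1+\tau_0^{1/2})<1$ in probability.*

This is compatible with [7], where the law is fixed. By Theorem 1, estimator (4) is consistent in this example. The table summarizes the minimax results.

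| Degree | Range of $s=\log\log(1/p)$ | Equivalent of $R_d$ | Attained by |
|---|---|---|---|
| $2$ | $\log L\ll s\ll\sqrt L$ | $s^4/(4L^2)$ | (4) |
| $2$ | $\sqrt L\ll s\ll L$ | $s^2/(2L)$ | (4) |
| $2$ | $s\gg L$ | $s/4$ | (4) |
| $d\ge3$ | $s\gg\log L$ | $(d-1)s/4$ | (5) |

In the last row, no way of estimating the Weibull tail-coefficient improves, to first order in the worst case, on the constant guess $(d+1)/4$.

## 4 Proofs

The letters $Z,Z',Z_j$ denote standard Gaussian variables and $E,E_j$ standard exponential variables, all independent. An exponential variable is a quadratic polynomial, namely $(Z^2+Z'^2)/2$. We write $T_j$ for the Chebyshev polynomial of degree $j$. We use hypercontractivity [9] in the form $\|Y\|_q\le(q-1)^{d/2}\|Y\|_2$ for $q\ge2$ and laws in $\mathcal P_d$.

The lower bounds use the two-point argument. If the $n$-fold products of two laws in $\mathcal P_d$ are at total variation distance less than $1/2$, then $R_d$ is at least half the absolute log-ratio of their quantiles.

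Averaging the two terms in the definition of $V$, with $w=r_++r_-$, gives $2V\ge wt+4\nu'(\mathbb R)/w$. Hence
$$V\ge\tfrac12(r_++r_-)t,\qquad V\ge2\sqrt{t\,\nu'(\mathbb R)}.\tag{6}$$

### 4.1 Preliminary lemmas

The lemmas are proved in the Appendix. The first reduces the quantile to a functional of $\nu$, and the second controls the moments of $\nu$.

**Lemma 1.** *On $\mathcal P_2$, $|x_p/Q(\mu,\nu)-1|\le Ct^{-1/6}$.*

**Lemma 2.** *On $\mathcal P_2$, with probability at least $1-1/L$, $|\hat\kappa_k-\kappa_k|/k!\le\varepsilon(20\sigma)^k$ for all $k\ge1$.*

On this event, and with $\sigma=1$, we have $20<21\hat\sigma<22$. Hence $\nu\in\mathcal N_n$, and every $\nu'\in\mathcal N_n$ satisfies
$$\Big|\int u^k\,d(\nu-\nu')\Big|\le1000\,\varepsilon\,22^k\tag{7}$$
for $0\le k\le L-2$. In particular $\nu'(\mathbb R)\in[1/4,1]$. The next lemma exploits (3).

**Lemma 3.** *Let $\nu$ be attached to a law in $\mathcal P_2$, and let $\nu'$ be a positive measure on an interval $[u_0-a,u_0+a]$ containing $0$. Assume that both have mass at most 1 and that (7) holds for $0\le k\le j$, with $j$ even. Let $y=(u-u_0)/a$, $\eta>0$ and $\Delta\ge2000\,\varepsilon(3+88/a)^j$.*

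*i) If $K\ge1$ and $a^2\eta^2T_j(K)\ge4(2+\Delta)$, then $y\le K+\eta$ on the support of $\nu$.*

*ii) If $\omega\in\mathbb C$ is at distance at least $\eta$ from $[-1,1]\cup y(\operatorname{supp}\nu)$, then*
$$\Big|\int\frac{d(\nu-\nu')}{\omega-y}\Big|\le\frac1\eta\Big(\Delta+\frac{4+3\Delta}{|1+T_j(\omega)|}\Big).$$

The next two lemmas serve to build indistinguishable laws. For real power series modulo $z^{m+1}$, let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative.

**Lemma 4.** *If $\psi(0)=0$ and $\|\psi\|\le1/2$, there are $a_1,\dots,a_{m+1}\in[-1,1]$, depending continuously on $\psi$, such that*
$$\sum_j\log(1-2a_jz+z^2)\equiv\psi(z)\pmod{z^{m+1}}.$$

**Lemma 5.** *Let $W_0,W_1$ be independent of $Z$.*

*i) Suppose their moments agree up to order $k-1$, and let $\rho\ge5k^{-1/2}\max_i\|W_i\|_k$. Then $\rho Z+W_0$ and $\rho Z+W_1$ are at total variation distance at most $e^{-k}$.*

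*ii) Suppose they are centered, with variance at most 1, and that their cumulant generating functions $\Lambda_i$ are analytic and bounded by 9 on $|z|\le3\sqrt L$. Then the squared Hellinger distance between $Z+W_0$ and $Z+W_1$ is at most*
$$C\Big(\sup_{|z|\le3\sqrt L}|\Lambda_0-\Lambda_1|^2+n^{-2}\Big).$$

The last lemma describes the quantiles in any degree, up to constants.

**Lemma 6.** *For each law in $\mathcal P_d$, with mean $\mu$, there is a function $g(q)=\sum_{j=1}^d\alpha_jq^{j/2}$, with $\alpha_j\ge0$, such that $\|Y-\mu\|_q\asymp g(q)$ for $q\ge2$ and $x_p\asymp\|Y\|_t\asymp|\mu|+g(t)$ for $t\ge C$. The constants depend only on $d$.*

### 4.2 Proofs of the main results

**Proof of Theorem 1.** By passing to subsequences, it suffices to treat two cases: $s/L\to0$ (case A), and $s/L$ bounded away from zero (case B). In case A, $\gamma\sim s^2/L$. In case B, $m_0$ is bounded and $\gamma\asymp s$.

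*Upper bound.* Take $\sigma=1$ and work on the event of Lemma 2. Fix $\nu'\in\mathcal N_n$ and admissible $r_\pm$. Write $V=V(\mu,\nu',r_+,r_-)$ and $a=V/t$. By (6), $a\ge t^{-1/2}$, and $[r_+-2a,r_+]$ contains $0$ and the support of $\nu'$.

Let $j\le L-2$ be even, let $\Delta=2000\,\varepsilon(91\sqrt t)^j$, and suppose that $K\ge1$ and $\eta>0$ satisfy
$$\eta^2T_j(K)\ge4t(2+\Delta).\tag{8}$$
Put $r=r_++a(K-1+2\eta)$. Lemma 3 i) gives $r-\lambda_+\ge a\eta$, so that
$$\int\frac{d\nu}{r-u}\le\frac1{a\eta}\le \frac V\eta .$$
Lemma 3 ii) with $\omega=K+2\eta$ gives the alternative bound
$$\int\frac{d\nu}{r-u}\le\int\frac{d\nu'}{r_+-u}+\frac{\Delta}{a\eta}+a\eta\le\int\frac{d\nu'}{r_+-u}+V\Big(\frac\Delta\eta+\eta\Big).$$
Also $rt=r_+t+(K-1+2\eta)V$. The same argument applies to $-Y$. Therefore
$$Q(\mu,\nu)\le\Big(K+3\eta+\frac{\min(\Delta,1)}\eta\Big)V.\tag{9}$$

In case A, take $\eta=L^{-3}$ and the largest even $j$ with $\Delta\le\eta^2$. Then $j\sim L/s$. Condition (8) holds for $K=\cosh v$ with $v=j^{-1}\log(24tL^6)$, and the factor in (9) is at most $\cosh v+4L^{-3}$. Since $s\ge\log L$, we have $v=O(s^2/L)$. If $s/\log L\to\infty$, then $v\sim\gamma$.

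In case B, take $\eta=K$ with $K^{j+2}=4t(2+\Delta)$. Condition (8) holds because $T_j(K)\ge K^j$, and the factor in (9) is at most $5K$. For bounded $j$,
$$\log K\le\max\Big\{\frac s{j+2},\ \frac s2-\frac L{2(j+2)}\Big\}+O(\log L).$$
For $j=m_0-2$ the maximum is the first term, and for $j=m_0$ it is the second. The better of these two choices gives $\log K\le\gamma+O(\log L)$.

Let $K^*$ be the factor in (9), and let $\hat Q$ be the infimum in (4). Replacing $\mu$ by $\bar Y$ changes each $V$ by a relative amount $O(\varepsilon)$. Since $\nu\in\mathcal N_n$, Lemma 1 and (9) yield
$$-C(\varepsilon+t^{-1/6})\le\log(x_p/\hat Q)\le\log K^*+C(\varepsilon+t^{-1/6}).$$
This proves i). If $s/\log L\to\infty$, then $\varepsilon+t^{-1/6}+L^{-3}=o(\log\cosh\gamma)$ and $\log K^*\le(1+o(1))\log\cosh\gamma$. Multiplying $\hat Q$ by $(\cosh\gamma)^{1/2}$ halves the error, which gives the upper bound in ii).

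*Lower bound.* Assume $s/\log L\to\infty$. We choose an even $m\in[2,L]$ and $v\sim\gamma$ such that
$$mv\le s-10\log L,\qquad v\le\frac s2-\frac L{2(m+2)}-5\log L.\tag{10}$$
In case B, take $m=m_0$ and $v=\gamma-5\log L$. In case A, let $\delta\to0$ with $\delta\gg s/L+(\log L)/s$. Take the smallest even $m\ge L/((1-\delta)s)$, and $v=(s-10\log L)/m$.

Let $K=\cosh v$ and $J=\lceil4mT_m(K)\rceil$. Recall that
$$\log(1-2xz+z^2)=-2\sum_{k\ge1}T_k(x)z^k/k .$$
Apply Lemma 4 to $\psi=J^{-1}\log(1-2Kz+z^2)$, and repeat each point $J$ times. This gives a multiset $A_0\subset[-1,1]$ of size $N=J(m+1)\le10m^2e^{mv}$ such that
$$\sum_{x\in A_0}T_k(x)=T_k(K),\qquad1\le k\le m.$$
Let $A_1$ consist of $K$ and the $N-1$ zeros of $T_{N-1}$. The sum of $T_k$ over these zeros vanishes for $1\le k\le m$. Thus $A_0$ and $A_1$ have the same power sums of orders $0,\dots,m$.

With $a=L^3t^{-1/2}$, define
$$W_i=a\sum_{x\in A_i}x\,(E_x-E'_x),\qquad Y^{(i)}=Z+W_i ,$$
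using independent exponentials for each element of the multiset. The odd cumulants vanish, so the cumulants of $W_0$ and $W_1$ agree up to order $m+1$. By (10), their common variance is at most $2Na^2\le1/L$, and
$$3Ka\sqrt L\le3L^{-3/2}n^{-1/(2(m+2))}.$$
On $|z|\le3\sqrt L$ we therefore have $|\Lambda_i|\le9$. Using $N\le10m^2(2K)^m$, we also have there
$$|\Lambda_0-\Lambda_1|\le\sum_{k\ge m+2}(4N+2K^k)(3a\sqrt L)^k\le Cm^22^m(3Ka\sqrt L)^{m+2}=o(n^{-1/2}).$$
By Lemma 5 ii), the total variation distance between the two $n$-samples tends to zero.

For $Y^{(1)}$ we have $Q\ge Kat$. For $Y^{(0)}$, the choice $r_\pm=a+t^{-1/2}$ gives $Q\le at+2\sqrt t=at(1+2L^{-3})$. By Lemma 1,
$$R_2\ge\tfrac12\log\cosh v-O(L^{-3}+t^{-1/6}),$$
which completes ii).

Finally, sufficiency in iii) follows from i). If $s/\sqrt L$ stays bounded away from zero along a subsequence, so does $\gamma$, and ii) gives necessity. ∎

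**Proof of Theorem 2.** *i)* Work on the event of Lemma 2, on which a law $G=\hat G$ satisfying the constraints exists. Standardize so that $F$ has mean 0 and variance 1. Then $|\mu_G|\le C\varepsilon$, and $\nu_G$ satisfies (7). Let $\Lambda_G$ be the cumulant generating function of $G$, including its linear term.

*Step 1: a lower bound for $\bar F(x)$.* We first record a property of any quadratic Gaussian polynomial $W$ with mean 0 and variance 1:
$$P(0<W<h)\ge ch^4,\qquad0<h\le1/36.\tag{11}$$
Indeed, $\|W\|_4\le3$ implies $\mathbb EW_+=\mathbb EW_-\ge1/18$. So both $P(W\le0)$ and $P(W\ge1/36)$ are at least $c$, and $\min(W_+,h)$ has variance at least $ch^2$. By the Gaussian Poincaré inequality, this variance is at most
$$\mathbb E\big[|\nabla W|^2\,1_{\{0<W<h\}}\big]\le C\,P(0<W<h)^{1/2}.$$
This proves (11). In particular $x>0$.

Choose $z=1/r$, with $r>\lambda_+$, such that $\Lambda'(z)=x$. By (2) and Chernoff's bound,
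$$D:=zx-\Lambda(z)=\int\frac{d\nu}{(r-u)^2}\le t .$$
As $\nu$ has mass $1/2$ and lives on $[0,r)$, this gives $r\ge(2t)^{-1/2}$. It also gives
$$\lambda_+\le b:=r\Big(1-\frac1{32t}\Big).$$
This is clear if $h:=r-\lambda_+\ge\lambda_+/2$. Otherwise, (3) applied on $[\lambda_+-h,\lambda_+]$ gives $t\ge r/(32h)$.

It follows that $\Lambda''(z)=2r^3\int(r-u)^{-3}d\nu\le64r^2t^2$. Under the law tilted by $e^{zY}$, the variable $Y$ is again a quadratic Gaussian polynomial, with mean $x$ and standard deviation at most $8rt$. By (11) with $h=1/(36t)$, it falls in $(x,x+r)$ with probability at least $ct^{-4}$. Thus
$$\bar F(x)\ge ct^{-4}e^{-D},\tag{12}$$
and in particular $D\ge3t/4$.

*Step 2: comparison of the generating functions.* Apply Lemma 3 with $\nu_G$ in the role of $\nu$, with the measure of $F$ in the role of $\nu'$, and with
$$u_0=a=\frac b2,\quad j=2\Big\lfloor\frac L{20\log L}\Big\rfloor,\quad\Delta=n^{-1/4},\quad\eta=\frac1{1000t},\quad K=1+\eta .$$
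This $\Delta$ is allowed because $3+88/a\le L$. By taking $c$ small in the range of $t$, we can make $j/\sqrt t$ exceed any fixed multiple of $\log L$. Since $T_j(K)\ge e^{j\sqrt\eta}/2$, part i) applies, and $-1\le y\le1+2\eta$ on the support of $\nu_G$.

For complex $w\neq0$ put $\omega=2/(bw)-1$, and let
$$\Omega=\Big\{w:\ |w|\le2z,\ \ |\omega-1|+|\omega+1|\ge2+\frac1{64t}\Big\}.$$
For $w\in\Omega$, the point $\omega$ is at distance at least $\eta$ from $[-1,1+2\eta]$, and $|T_j(\omega)|\ge\sinh(j/(12\sqrt t))$. Moreover $\Lambda(w)=(w/a)\int d\nu/(\omega-y)$, with $|w|/a\le12t$. Part ii) therefore gives
$$\sup_\Omega|\Lambda_G-\Lambda|\le\zeta:=Ct^2e^{-j/(12\sqrt t)}.\tag{13}$$

The set $\Omega$ contains a disc of radius $cz/t$ around $z$. By Cauchy's estimate,
$$z|\Lambda_G'(z)-x|\le1,\qquad z\Lambda_G'(z)-\Lambda_G(z)\ge D-2.\tag{14}$$
It also contains the points $w=z(1+\rho e^{\pm i\pi/3})$ with $0\le\rho\le1$. Indeed, with $\rho'=\rho\sqrt3/2$, we have $|w|\le z(1+\rho')$, and hence
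$$\Big|\frac1w\Big|+\Big|\frac1w-b\Big|\ge\frac{r+b\rho'}{1+\rho'}\ge b+\frac{r-b}2 .$$

*Step 3: inversion.* By (2),
$$\Lambda(w)-\Lambda(z)-(w-z)\Lambda'(z)=(w-z)^2\int\frac{\nu(du)}{(1-uz)^2(1-uw)} .$$
Let $w=z(1+\rho e^{i\alpha})$ with $\pi/3\le\alpha\le\pi/2$. The number $1-uw$ is a convex combination of $1$ and $-\rho e^{i\alpha}$. So $|1-uw|\le\max(1,\rho)$, and the argument of $(w-z)^2/(1-uw)$ lies in $[2\alpha,\pi+\alpha]$, where the cosine is at most $-\cos\alpha$.

The real part of the display is therefore nonpositive, and at most $-\rho D\cos\alpha$ when $\rho\ge1$. The same computation applies to $G$. In view of (14), for $\rho\ge1$,
$$|e^{\Lambda(w)-wx}|+|e^{\Lambda_G(w)-wx}|\le Ce^{-D}e^{-\rho t(\cos\alpha)/2}.\tag{15}$$

Now $\bar F(x)$ is the principal value of $(2\pi i)^{-1}\int e^{\Lambda(w)-wx}\,dw/w$ along $\operatorname{Re}w=z$, and likewise for $G$. By (15) and dominated convergence on the connecting arcs, this line can be replaced by the two rays $z(1+\rho e^{\pm i\pi/3})$. Using (13) for $\rho\le1$ and (15) for $\rho\ge1$, we get
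$$|\bar G(x)-\bar F(x)|\le Ce^{-D}(\zeta+e^{-t/4}).$$
Dividing by (12) proves i), since $j/\sqrt t$ is large enough to absorb the powers of $t$.

*ii)* Let $M=2\lceil L\rceil$. For $i=0,1$, let $\lambda_{i,1}>\dots>\lambda_{i,M}$ be the solutions of $T_M(2\lambda-1)=i/2$. They lie in $(0,1)$. The two monic polynomials with these roots differ by a constant. They thus share a derivative $\chi'$, and the two sets of roots have equal power sums up to order $M-1$. Let $F_i$ be the law of
$$10\sqrt M\,Z+\sum_j\lambda_{i,j}E_j .$$
As $\|\sum_jE_j\|_M\le2M$, Lemma 5 i) bounds the total variation distance by $n^{-2}$.

Write $\ell_i=\lambda_{i,1}$, so that $\ell_0=\cos^2(\pi/4M)$ and $\ell_1=\cos^2(\pi/6M)$. Let $S_i$ be the sum above without the term $\ell_iE_1$, and put
$$B_i=\mathbb Ee^{S_i/\ell_i}=e^{50M/\ell_i^2}\,\ell_i^{M-1}/\chi'(\ell_i).$$
From $T_M'(\cos\phi)=M\sin(M\phi)/\sin\phi$ we obtain $B_0\asymp B_1$. Conditioning on $S_i$ gives
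$$B_ie^{-x/\ell_i}\,P^*(S_i\le x)\le\bar F_i(x)\le B_ie^{-x/\ell_i},$$
where $P^*$ is the law tilted by $e^{S_i/\ell_i}$.

Since $\ell_i-\lambda_{i,j}\ge cj^2/M^2$ for $j\ge2$, we have $\mathbb E^*|S_i|\le CM^2$. For $x\ge CM^2$, Markov's inequality then gives $\bar F_1(x)/\bar F_0(x)\ge ce^{cx/M^2}$. Finally, $\bar F_0(x)\ge\frac12e^{-x_+/\ell_0}$ shows that $x\ge t/2$. ∎

**Proof of Proposition 1.** Let $A=10m^3$. For $a\in[-1,1]$, consider the cubic polynomial
$$B(a)=2aE+Z\,(A-E/A).$$
Given $E$, it is Gaussian with mean $2aE$ and variance $A^2-2E+E^2/A^2$. Put $q_a=1-2az+z^2$. The identity $\mathbb E[E^{2l}e^{wE}]=(2l)!/(1-w)^{2l+1}$ gives, as formal power series,
$$\mathbb Ee^{zB(a)}=\frac{e^{A^2z^2/2}}{q_a}\Big\{1+\sum_{l\ge1}(2l-1)!!\Big(\frac z{Aq_a}\Big)^{2l}\Big\}.$$

Work modulo $z^{m+1}$. The coefficient of $z^k$ in $1/q_a$ is at most $k+1$ in absolute value, so $\|1/q_a\|\le m^2$. Only terms with $2l\le m$ contribute, and the $l$-th has norm at most $(m^5/A^2)^l=(100m)^{-l}$. The logarithm $\psi_a$ of the braces thus satisfies $\|\psi_a\|\le1/(98m)$, and it is continuous in $a$.

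Let $\delta_0=(dm)^{-d/2}/10$. Since $\mathbb E|Z|^{q}\le q^{q/2}$ for $q\geq1$, the formal cumulant series $\psi_*$ of $\delta_0Z_0^d$ has norm at most $1/8$. With $a_j(\psi)$ given by Lemma 4, the continuous map
$$\psi\longmapsto\psi_*+\sum_{j=1}^{m+1}\psi_{a_j(\psi)}$$
sends $\{\psi(0)=0,\ \|\psi\|\le1/2\}$ into itself. By Brouwer's theorem it has a fixed point $\psi$.

Add to $\delta_0Z_0^d$ independent copies of the $B(a_j(\psi))$. The cumulant series of the sum is
$$\frac{(m+1)A^2z^2}2-\psi+\psi_*+\sum_j\psi_{a_j(\psi)}\equiv\frac{(m+1)A^2z^2}2 .$$
Dividing the sum by $A\sqrt{m+1}$ gives the result. ∎

**Proof of Theorem 3.** *Upper bound.* With probability tending to one uniformly, $|\bar Y-\mu|\le\sigma n^{-1/4}$, and $\max_i|Y_i-\mu|$ lies between the quantiles of $|Y-\mu|$ of orders $n^{-1/2}$ and $n^{-2}$. Lemma 6 then gives
$$\tilde x_p\asymp|\mu|+g(L)\,\tau^{(d+1)/4},\qquad x_p\asymp|\mu|+g(t).$$
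The bound follows from $\tau^{1/2}\le g(t)/g(L)\le\tau^{d/2}$.

*First lower bound.* Let $M=\lceil L\rceil$ and $U=Z^{d-2}$. Let $U'$ be distributed according to the $M$-point Gauss quadrature of the law of $U$, with nodes $\xi_1<\dots<\xi_M$ and weights $\pi_j>0$. The moments of $U$ and $U'$ agree up to order $2M-1$.

We first bound the nodes. If $l_j$ is the $j$-th Lagrange basis polynomial, then $\xi_j=\mathbb E[Ul_j(U)^2]/\mathbb E[l_j(U)^2]$. By the Hermite recurrence, multiplication by $Z$ has $L^2$ norm at most $2\sqrt{k+1}$ on polynomials in $Z$ of degree at most $k$. Hence $|\xi_j|\le CM^{(d-2)/2}$.

The function $\sum_j\pi_j/(r-\xi_j)$ has one zero $\xi'_j$ in each interval $(\xi_j,\xi_{j+1})$. Therefore
$$\sum_{j=1}^M\frac{\pi_j}{1-\xi_jz}=\frac{\prod_{j<M}(1-\xi'_jz)}{\prod_{j\le M}(1-\xi_jz)} .$$
For imaginary $z$ this is an identity between characteristic functions, as in [15]. It says that
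$$U'E_0+\sum_{j<M}\xi'_jE_j\ \overset{d}{=}\ \sum_{j\le M}\xi_jE_j .\tag{16}$$

With $\rho=CM^{(d-1)/2}$, set
$$Y^{(0)}=\rho Z'+\sum_{j\le M}\xi_jE_j,\qquad Y^{(1)}=\rho Z'+UE_0+\sum_{j<M}\xi'_jE_j .$$
These are polynomials of degrees $2$ and $d$ in at most $2M+2$ Gaussian variables. Both $\|UE_0\|_{2M}$ and $\|U'E_0\|_{2M}$ are $O(M^{d/2})$. So, for $C$ large enough, Lemma 5 i) and (16) put the two laws within total variation distance $e^{-2M}\le n^{-2}$.

For $t\ge L$, we have $\|Y^{(0)}\|_t\le CM^{(d-2)/2}t$. Jensen's inequality gives
$$\|Y^{(1)}-\mathbb EY^{(1)}\|_t\ge\|UE_0-\mathbb E(UE_0)\|_t\ge ct^{d/2}.$$
By Lemma 6, the ratio of the two quantiles is at least $c\tau^{(d-2)/2}$.

*Second lower bound.* Let $W$ be the polynomial of Proposition 1 with $m=2\lceil L\rceil$, and let $\rho=5(m+1)^{(d-1)/2}$. By hypercontractivity and Lemma 5 i), the law of $(\rho Z+W)/\sqrt{1+\rho^2}$ is within $n^{-2}$ of $\mathcal N(0,1)$.

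This variable contains the independent term $\delta'Z_0^d$, with $\delta'\ge cL^{-d-3}$. As above, its quantile is at least $cL^{-d-3}t^{d/2}$, while the Gaussian quantile is at most $C\sqrt t$. The two-point argument concludes the proof. ∎

**Proof of Proposition 2.** Write $Y_i=\sqrt{2L}+Z_i$. Both $Z_{n-k+1,n}$ and $Z_{n,n}$ are equivalent in probability to $\sqrt{2L}$. With probability tending to one, the $k$ largest $|Y_i|$ are the $k$ largest $Y_i$.

Given $Z_{n-k+1,n}=u$, the $k-1$ excesses form an ordered independent sample with mean $\sim1/u$ and variance $O(u^{-2})$. The average of the log-ratios in (1) is therefore equivalent to $1/(4L)$, and $\hat\theta_n\to1/4$. Thus $\hat x_p^{\,W}\sim2\sqrt{2L}\,\tau_0^{1/4}$ in probability, whereas $x_p\sim\sqrt{2L}\,(1+\tau_0^{1/2})$. ∎

## Appendix: proofs of the lemmas

**Proof of Lemma 1.** Let
$$q_\pm(t)=\inf_{r>\lambda_\pm}\Big\{rt+\int\frac{d\nu}{r\mp u}\Big\},$$
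so that $Q=\max_\pm(\pm\mu+q_\pm(t))$, and put $a=Q/t$. We have $\lambda_\pm t\le q_\pm(t)\le2Q$, hence $\lambda_\pm\le2a$. By (6), $\sigma^2\le a^2t$. Also, $q_\pm(t)/t$ is nonincreasing.

Chernoff's bound gives $P(\pm(Y-\mu)>q_\pm(t+\log2))\le p/2$. Hence $x_p\le Q(1+2/t)$.

For the converse, let $t'=t-5t^{2/3}$. Tilting by $e^{Y/r}$ makes the $Z_j$ independent Gaussian variables with means $m_j=\beta_j/(r-\lambda_j)$ and variances $v_j=r/(r-\lambda_j)$. By (2), the relative entropy of the tilted law is
$$D(r)=\int\frac{d\nu}{(r-u)^2}=\frac12\sum_j(m_j^2+v_j-1-\log v_j),$$
and the tilted mean of $Y-\mu$ is $rD(r)+\int d\nu/(r-u)$. The function $D$ decreases continuously from $\infty$ to $0$ on $(\lambda_+,\infty)$, by (3) or because $\nu$ is an atom at 0. Choose $r$ with $D(r)=t'$. The tilted mean of $Y-\mu$ is then at least
$$q_+(t')\ge q_+(t)-10at^{2/3}.$$

We now remove the large variances. Whenever $v_j>t^{1/3}$, replace $(m_j,v_j)$ by $(m_j',1)$, where $m_j'^2=m_j^2+v_j-1-\log v_j$ and $\beta_jm_j'\ge0$. Call the resulting law $P'$. Its relative entropy is still $t'$. The mean of $Y$ has decreased by at most
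$$\frac12\sum_{v_j>t^{1/3}}\lambda_j\log v_j\le Cat^{5/6}.$$

Let $m_j,v_j$ now denote the parameters of $P'$. The inequality $(v-1)^2\le2\max(1,v)(v-1-\log v)$ gives
$$\operatorname{Var}'\Big(\log\frac{dP'}{dP}\Big)=\sum_j\Big\{\frac{(v_j-1)^2}2+m_j^2v_j\Big\}\le2t^{4/3}.$$
Similarly,
$$\operatorname{Var}'(Y)=\sum_j\Big\{\frac{\lambda_j^2v_j^2}2+(\beta_j+\lambda_jm_j)^2v_j\Big\}\le Ca^2t^{5/3}.$$
By Chebyshev's inequality, with $P'$-probability at least $1/2$, both $\log(dP'/dP)\le t-t^{2/3}$ and $Y>\mu+q_+(t)-Cat^{5/6}$. This event has $P$-probability greater than $e^{-t}$. Applying the same argument to $-Y$ gives $x_p\ge Q(1-Ct^{-1/6})$. ∎

**Proof of Lemma 2.** We may assume $\mu=0$ and $\sigma=1$. Equip power series with the submultiplicative norm $\|\sum c_kz^k\|_*=\sum|c_k|20^{-k}$. Let $M$ and $\hat M$ be the true and empirical moment generating series. Hypercontractivity and $k^k\le e^kk!$ give
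$$\|M-1\|_*\le\sum_{k\ge2}(e/20)^k<0.03,\qquad \mathbb E\|\hat M-M\|_*\le n^{-1/2}\sum_{k\ge1}(e/10)^k<\tfrac12n^{-1/2}.$$
By Markov's inequality, $\|\hat M-M\|_*\le\varepsilon/2$ with probability at least $1-1/L$. The logarithm is 2-Lipschitz on the ball of radius $1/2$ around 1. So $\|\log\hat M-\log M\|_*\le\varepsilon$ on this event. ∎

**Proof of Lemma 3.** Let $f$ be a complex polynomial of degree at most $j$ with $|f|\le1$ on $[-1,1]$. Bernstein's inequality gives $|f(y)|\le(2|y|+1)^j$ on $\mathbb C$. By Cauchy's estimate on $|u|=44$, the coefficient of $u^k$ in $f(y(u))$ is at most $44^{-k}(3+88/a)^j$ in modulus. Thus (7) implies
$$\Big|\int f(y)\,d(\nu-\nu')\Big|\le\Delta.\tag{17}$$
In particular $\int(1+T_j(y))\,d\nu\le2+\Delta$. Since $j$ is even, $1+T_j\ge0$ on $\mathbb R$.

i) Suppose the support of $\nu$ reaches beyond $y=K+\eta$. For $K\le y\le K+\eta$, we then have $a(y-K)\le u\le\lambda_+$. By (3),
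$$\int(1+T_j(y))\,d\nu\ge(1+T_j(K))\,\frac{a^2\eta^2}4>2+\Delta ,$$
which is a contradiction.

ii) Write
$$\frac1{\omega-y}=f(y)+\frac{1+T_j(y)}{(1+T_j(\omega))(\omega-y)} .$$
Here $f$ is a polynomial of degree less than $j$, bounded on $[-1,1]$ by $\eta^{-1}(1+2/|1+T_j(\omega)|)$. We apply (17), rescaled, to $f$. The last term contributes at most $(4+\Delta)/(\eta|1+T_j(\omega)|)$. Adding the two bounds gives the claim. ∎

**Proof of Lemma 4.** Let $h$ be the truncation of $e^\psi$ at degree $m$. Since $\|h-1\|\le e^{1/2}-1<1$, it has no zero in the closed unit disc. Put
$$P(z)=h(z)+z^{2m+2}h(1/z).$$
The ratio $z^{2m+2}h(1/z)/h(z)$ is analytic in the disc, vanishes at 0 and has modulus one on the circle. So $P$ has no zero in the open disc and, by symmetry, all its zeros lie on the circle.

As $P$ is palindromic of degree $2m+2$ with $P(0)=1$, it factors as $\prod_{j=1}^{m+1}(1-2a_jz+z^2)$ with $a_j\in[-1,1]$. Taken in increasing order, the $a_j$ depend continuously on $\psi$. Finally, $P\equiv e^\psi$ modulo $z^{m+1}$. ∎

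**Proof of Lemma 5.** Let $\varphi$ be the standard Gaussian density.

i) We have $\|\varphi^{(k)}\|_1\le\sqrt{k!}$, since the $k$-th Hermite polynomial has $L^2(\varphi)$ norm $\sqrt{k!}$. Apply Taylor's formula in $L^1$ to $\varphi(\cdot-W_i/\rho)$ and take expectations. The terms of order less than $k$ cancel. The total variation distance is therefore at most
$$\frac{\max_i\|W_i/\rho\|_k^k}{\sqrt{k!}}\le(\sqrt e/5)^k\le e^{-k}.$$

ii) For $l=0,1$ and $|x|\le2\sqrt L$, the density $f_l$ of $Z+W_l$ satisfies
$$f_l(x)/\varphi(x)=\mathbb Ee^{xW_l-W_l^2/2}=\mathbb Ee^{(x+iZ)W_l}.$$
The first expression is at least $e^{-1/2}$, by Jensen's inequality. In the second, condition on $Z$. The conditional expectation has modulus at most $e^{9}$, and it equals $e^{\Lambda_l(x+iZ)}$ when $|Z|\le2\sqrt L$. Since $P(|Z|>2\sqrt L)\le2n^{-2}$,
$$|f_0(x)-f_1(x)|\le C\varphi(x)\Big(\sup_{|z|\le3\sqrt L}|\Lambda_0-\Lambda_1|+n^{-2}\Big).$$
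This bounds the integral of $(f_0-f_1)^2/f_0$ over $|x|\le2\sqrt L$. By Chernoff's bound, each law puts mass at most $Cn^{-2}$ outside this interval. ∎

**Proof of Lemma 6.** The first assertion follows from the two-sided moment estimate for Gaussian polynomials in [1, Theorem 1.3], which builds on [11]. That estimate states that for $q\ge2$, up to factors depending only on $d$, $\|Y-\mu\|_q$ equals a sum of terms $q^{j/2}$, $1\le j\le d$, weighted by norms of the expected derivatives of the polynomial. It follows that $\|Y\|_q\asymp|\mu|+g(q)$, and so $\|Y\|_{2q}\le C\|Y\|_q$.

Markov's inequality gives $x_p\le e\|Y\|_t$. The Paley–Zygmund inequality applied to $|Y|^q$ gives $P(|Y|\ge\|Y\|_q/2)\ge e^{-C_1q}$, with $C_1$ depending only on $d$. Taking $q=t/C_1$ yields $x_p\ge c\|Y\|_t$. ∎
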